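# Inferring Categories from Order Constraints for OBDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreşel, Ibáñez-García, Ortiz and Šimkus introduced order constraints to describe dimensions in ontology-based data access (OBDA). Their constraints are checked against the data, so each member of a dimension needs a known category. We ask what happens if a constraint is used as an axiom, from which missing categories are inferred. This axiom is disjunctive. Nevertheless, we show that consistency and instance queries remain first-order (FO) rewritable for all DL-Lite$_\mathcal R$ TBoxes exactly when the categories form an *interval order*. Rewritability extends to complex role inclusions that recurse only along the dimension and do not depend on categories.

For these orders and TBoxes, we then study conjunctive queries whose roles do not depend on categories and whose quantified variables occur in role atoms. Such a query is FO-rewritable if it tests categories on at most one quantified variable. With more tests we obtain a dichotomy between FO-rewritability and coNP-hardness, according to which concepts may be tested. Finally, for series-parallel orders, consistency in the worst case over DL-Lite$_\mathcal R$ TBoxes is FO-rewritable, LogSpace-complete or NP-complete, and two forbidden suborders decide which.

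## 1. Introduction

An OBDA system uses an ontology to complete the data before a query is answered. For ontologies in the DL-Lite family, this completion can be compiled into the query, which is then evaluated by an ordinary database engine (Calvanese et al., 2007). This property is called FO-rewritability.

Andreşel et al. (2018) brought *dimensions* into this setting. Their running example concerns cultural events. It uses the complex role inclusion (CRI)
$$\mathrm{occursIn}\cdot\mathrm{locatedIn}\sqsubseteq\mathrm{occursIn},$$
together with an *order constraint*, which says that every locatedIn edge goes upwards in the order
$$\mathrm{Venue}\prec\mathrm{City}\prec\mathrm{Country}.$$
The CRI alone destroys FO-rewritability. The constraint restores it on *admissible* datasets, in which every member of the dimension has a known category that agrees with the order.

Incomplete data easily fails this test. Consider the dataset
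$$\begin{aligned}&\mathrm{Concert}(\mathsf{c_2}),\quad \mathrm{occursIn}(\mathsf{c_2},\mathsf{Musikverein}),\\ &\mathrm{locatedIn}(\mathsf{Musikverein},\mathsf{Vienna}),\quad \mathrm{locatedIn}(\mathsf{Vienna},\mathsf{Austria})\end{aligned}$$
and the query
$$q_1(x)\leftarrow \mathrm{Concert}(x)\wedge\mathrm{occursIn}(x,y)\wedge\mathrm{City}(y).$$
No category is recorded, so the dataset is not admissible and $q_1$ has no answer. Yet anyone who believes the constraint knows that Vienna is a city, since it lies strictly between two locations. Hence $\mathsf{c_2}$ should be an answer.

We therefore ask: *for which dimensions can the order constraint be used as an axiom without losing FO-rewritability?* The constraint bounds the length of directed paths, which suggests that it is always harmless. On the other hand, it forces every member of the dimension to choose a category, and such choices usually make query answering intractable.

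The answer depends on the shape of the order. We consider one constraint and a *tame* TBox, that is, one whose CRIs recurse only along the dimension and do not depend on categories. All DL-Lite$_\mathcal R$ TBoxes are tame, and so is the event ontology. Our conjunctive queries (CQs) are *anchored*: their roles do not depend on categories, and each quantified variable occurs in a role atom.

Our first result (Theorem 1) is that consistency and instance queries are FO-rewritable for all tame TBoxes if and only if the categories form an interval order. Every chain is an interval order. So is the calendar with Day ≺ Month ≺ Year and Day ≺ Week, but it ceases to be one if we add Week ≺ ISOYear. Over interval orders we can also rewrite all anchored CQs that test categories on at most one quantified variable, such as $q_1$. Two such variables can already cause coNP-hardness on a chain.

Next, keeping an interval order and a tame TBox, we allow any number of tests but fix the concepts that may be tested. Then either all resulting anchored CQs are FO-rewritable or one of them is coNP-hard (Theorem 2). For chains in which no category implies another, it suffices for rewritability that the tested concepts describe nested ranges of levels (Theorem 3). In the example, an anchored query may mention City any number of times, while some queries that mention both City and Venue are coNP-hard.

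Finally, we classify consistency for DL-Lite$_\mathcal R$ TBoxes over all series-parallel dimensions (Theorem 4). One pair of parallel two-level hierarchies makes the worst case LogSpace-complete, and two such pairs, one above the other, make it NP-complete. Section 7 explains which special cases of our results follow from earlier work on list homomorphisms.

## 2. Preliminaries

A *role* $r$ is a role name $p$ or its inverse $p^-$. A *basic concept* is a concept name or an expression $\exists r$. A *fact* has the form $A(d)$ or $p(d,e)$, and an *ABox* is a finite set of facts about individuals. We identify interpretations with possibly infinite sets of facts. The semantics is the usual one, with standard names.

**Normal form.** A TBox $\mathcal T$ is a finite set of *positive axioms*
$$A\sqsubseteq A',\qquad A\sqsubseteq\exists r,\qquad \exists r\sqsubseteq A,\qquad r\sqsubseteq r',\qquad p\cdot p'\sqsubseteq t,$$
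and *disjointness axioms* $\mathbf{disj}(A,A')$ and $\mathbf{disj}(r,r')$. Here $A,A'$ are concept names and $p,p',t$ are role names. Axioms $p\cdot p'\sqsubseteq t$ are CRIs, and a TBox without CRIs is a DL-Lite$_\mathcal R$ TBox. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions and their inverted forms.

A name $P$ *depends on* a name $P'$ if some positive axiom has $P$ on its right and $P'$ on its left. This relation is the *recursion graph* of $\mathcal T$.

**Queries.** A CQ $q(\vec x)$ is an existentially quantified conjunction of concept and role atoms. We omit individuals and equalities, which can be handled by instantiating answer variables and by substitution. An *instance query* has the form $A(x)$.

Let $\mathcal O$ be a set of axioms. A tuple of individuals of an ABox $\mathcal A$ is a *certain answer* to $q$ if it is an answer in every model of $\mathcal O$ and $\mathcal A$. We call $q$ *FO-rewritable* if one FO formula returns the certain answers on every ABox consistent with $\mathcal O$. *Consistency is FO-rewritable* if one FO sentence defines these ABoxes. All complexity statements concern data complexity. A *PE formula* is a positive existential formula, possibly with equalities and truth constants.

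**Orders.** All orders are finite strict partial orders. The *parallel composition* $P_1+P_2$ is the disjoint union. The *series composition* $P_1\oplus P_2$ additionally puts all of $P_1$ below all of $P_2$. *Series-parallel* orders are built from single points by these operations.

An order $(\mathbf A,\prec)$ is an *interval order* if there are integers $1\le \mathrm{lo}(A)\le\mathrm{hi}(A)\le m$, for $A\in\mathbf A$, such that
$$A\prec A'\quad\text{iff}\quad \mathrm{hi}(A)<\mathrm{lo}(A').$$
Let $Q$ be the four-element order whose only comparabilities are $A_1\prec B_1$ and $A_2\prec B_2$. An order is an interval order iff it does not contain $Q$ (Fishburn, 1970). Containment always means containment as an induced suborder.

For sets $X,Y\subseteq\mathbf A$, we write $X\prec Y$ if both are nonempty and $A\prec A'$ for all $A\in X$ and $A'\in Y$.

## 3. Order Constraints as Axioms

**Definition 1** (Andreşel et al., 2018). An *order constraint* $c=\mathit{ord}(s,\mathbf A,\prec)$ consists of a role name $s$ and an order on a nonempty set $\mathbf A$ of concept names, called *categories*. An interpretation satisfies $c$ if, for each of its facts $s(d,e)$, the set $X$ of categories of $d$ and the set $Y$ of categories of $e$ satisfy $X\prec Y$.

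From now on $\mathcal O=\mathcal T\cup\{c\}$ and $k=|\mathbf A|$. Consistency and certain answers refer to the models of $\mathcal O$. We do not assume that categories are disjoint. If a universal model of $\mathcal T$ and $\mathcal A$ already satisfies $c$, then adding $c$ changes no certain answer. The new reading thus matters only when the check fails.

**Definition 2** (Tame TBoxes). The *sensitive* names form the least set that contains $\mathbf A$ and contains every name that depends on one of its members. All other names are *stable*. The TBox $\mathcal T$ is *tame* for $c$ if the following hold.

* **T1.** If $t$ is the right-hand side of a CRI, then $\{t\}$ is a strongly connected component of the recursion graph. Every CRI with $t$ on both sides has the form $t\cdot p\sqsubseteq t$, with $p\ne t$ and $p\sqsubseteq^* s$.
* **T2.** All names on the left-hand sides of CRIs are stable.

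Condition T1 holds for the non-recursive TBoxes of Andreşel et al., and for their recursion-safe TBoxes that are covered by $\{c\}$. Condition T2 is new, and Proposition 1 will show that it cannot be dropped. Both conditions are vacuous in DL-Lite$_\mathcal R$, where axioms such as $\mathrm{Venue}\sqsubseteq\exists\mathrm{locatedIn}$ are therefore allowed.

**Definition 3.** A CQ is *anchored* if its role names are stable and each quantified variable occurs in a role atom. It is *focused* if, in addition, at most one quantified variable occurs in atoms with sensitive names.

**Example 1.** In the event ontology, the sensitive names are the three categories and their common superclass Location. The ontology is tame, and $q_1$ is focused. Instance queries are focused for every TBox. △

### 3.1 Placing Elements in Categories

We first apply the positive axioms, and only then choose categories. The first step is summarized in the following lemma, which is proved in the appendix.

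**Lemma 1.** *Let $\mathcal T$ be tame. To each ABox $\mathcal A$ one can assign a set of facts $J=J_{\mathcal A}\supseteq\mathcal A$ with these properties.*

*(a) $J$ has a homomorphism, fixing the individuals, into every model of $\mathcal T$ and $\mathcal A$.*

*(b) If $J$ has no directed $s$-walk with $k$ edges, then it satisfies all positive axioms.*

*(c) For each PE formula $\varphi(\vec x)$ there is a PE formula $\varphi'(\vec x)$ such that $J_{\mathcal A}\models\varphi(\vec a)$ iff $\mathcal A\models\varphi'(\vec a)$, for all $\mathcal A$ and all tuples $\vec a$ of its individuals.*

*(d) If $\mathcal T$ has no CRIs, then $J$ is the Skolem chase of $\mathcal A$ with the positive axioms.*

Let $\mathrm{tp}(d)$ be the set of basic concepts that hold at $d$ in $J$. We call $J$ *clash-free* if it satisfies the disjointness axioms. An element of $J$ is *active* if it lies on an $s$-edge.

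For a category $B$, let $\mathrm{cl}(B)$ be the least set of basic concepts that contains $B$, is closed under the concept inclusions, and contains $\exists r'$ whenever it contains $\exists r$ with $r\sqsubseteq^*r'$. All names in $\mathrm{cl}(B)$ are sensitive. We call $B$ *satisfiable* if it is nonempty in some model of $\mathcal O$. It is *available* at $d$ if it is satisfiable and no member of $\mathrm{cl}(B)$ is declared disjoint from a member of $\mathrm{tp}(d)$.

**Definition 4** (Placement). Let $\gamma$ assign an available category to each active element. Let $J_\gamma$ extend $J$ by the facts $A(d)$, for all active $d$ and all concept names $A\in\mathrm{cl}(\gamma(d))$. We call $\gamma$ a *placement* if $J_\gamma$ satisfies $c$.

The set $J_\gamma$ need not be a model of $\mathcal T$, since a chosen category may require new neighbours, which need categories in turn. The next lemma shows that these requirements cause no further interaction between elements of $J$.

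**Lemma 2.** *Let $\mathcal T$ be tame.*

*(i) If $h$ is a homomorphism from $J$ to a model $\mathcal I$ of $\mathcal O$, then $J$ is clash-free and $h$ is a homomorphism from $J_\gamma$ to $\mathcal I$ for some placement $\gamma$.*

*(ii) If $J$ is clash-free and $\gamma$ is a placement, then $\mathcal O$ has a model $\mathcal I\supseteq J$ that has the same facts with stable names as $J$, and whose concept facts about elements of $J$ all belong to $J_\gamma$.*

*Proof.* (i) A clash in $J$ would be mapped to a clash in $\mathcal I$. For active $d$, the element $h(d)$ lies on an $s$-edge, so we can let $\gamma(d)$ be one of its categories. Then $h(d)$ satisfies all of $\mathrm{tp}(d)\cup\mathrm{cl}(\gamma(d))$. Hence $\gamma(d)$ is available and $h$ is a homomorphism on $J_\gamma$. The categories of $d$ in $J_\gamma$ form a nonempty subset of those of $h(d)$, so $J_\gamma$ satisfies $c$.

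(ii) The values of $\gamma$ increase strictly along $s$-edges. By Lemma 1(b), $J$ therefore satisfies the positive axioms.

Deleting all facts with stable names from a model of $\mathcal O$ leaves a model of $\mathcal O$. Indeed, a positive axiom with a sensitive left-hand side has a sensitive right-hand side, and the remaining positive axioms, including all CRIs, become vacuous. Disjointness is preserved, and so is $c$, because no category is deleted.

Now consider each active $d$ that has no category in $J$, and let $B=\gamma(d)$. Take a fresh model $M_d$ of $\mathcal O$ that uses only sensitive names and has an element $o$ in $B$. Add to $J$:

* all facts of $M_d$;
* the facts $A(d)$, for the concept names $A\in\mathrm{cl}(B)$;
* for each $\exists r\in\mathrm{cl}(B)$, the facts $r'(d,e)$ for all $r'$ with $r\sqsubseteq^*r'$, where $e$ is a chosen $r$-successor of $o$ in $M_d$.

Call the result $\mathcal I$. Only sensitive facts were added, so the CRIs still hold by T2. Each treated element $d$ now has exactly the basic concepts $\mathrm{tp}(d)\cup\mathrm{cl}(B)$. No other element gains a basic concept, since each new edge at $e$ copies an edge between $o$ and $e$. Thus all positive axioms hold.

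Concept disjointness holds at $d$ because $J$ is clash-free, $o$ satisfies $\mathrm{cl}(B)$, and $B$ is available. Role disjointness holds because $(d,e)$ carries only roles that $(o,e)$ carries.

It remains to check $c$. Each end of an $s$-edge of $J$ has a nonempty subset of its categories in $J_\gamma$. For a new $s$-edge between $d$ and $M_d$, the categories of $d$ are $\mathrm{cl}(B)\cap\mathbf A$, a nonempty subset of those of $o$. Edges inside $M_d$ are unaffected. So $\mathcal I$ satisfies $c$. ∎

**Corollary 1.** *Let $\mathcal T$ be tame. An ABox is consistent iff $J$ is clash-free and has a placement. In that case, $\vec a$ is a certain answer to an anchored CQ $q$ iff $J_\gamma\models q(\vec a)$ for every placement $\gamma$.*

*Proof.* Combine Lemmas 1(a) and 2. A match of $q(\vec a)$ in the model of Lemma 2(ii) sends all quantified variables into $J$, since they occur in stable role atoms. It is therefore a match in $J_\gamma$. ∎

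### 3.2 Lists of Categories

For lower bounds we use the TBox
$$\mathcal T_{\mathrm{list}}=\{\mathbf{disj}(N_A,A)\mid A\in\mathbf A\},$$
with fresh concept names $N_A$. To give an individual $a$ the *list* $L\subseteq\mathbf A$ is to assert $N_A(a)$ for all $A\notin L$. Consider an ABox made of $s$-facts and lists, in which every individual lies on an $s$-edge. It is consistent with $\mathcal T_{\mathrm{list}}\cup\{c\}$ iff one category can be picked from each list so that all edges go upwards.

For upper bounds we need sets of categories. A *labelling instance* is a possibly infinite digraph $(V,E)$ with, for each vertex $v$, a family $L(v)$ of nonempty subsets of $\mathbf A$. A *solution* picks $\lambda(v)\in L(v)$ so that $\lambda(u)\prec\lambda(v)$ for all $(u,v)\in E$. Finding a placement amounts to solving the instance formed by the active elements, the $s$-edges and the families
$$L(d)=\{(\mathrm{tp}(d)\cup\mathrm{cl}(B))\cap\mathbf A\mid B\text{ is available at }d\}.\tag{1}$$

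## 4. Query Rewriting over Interval Orders

Fix an interval representation of $\prec$. For nonempty $X\subseteq\mathbf A$, let $\mathrm{lo}(X)$ be the least left endpoint and $\mathrm{hi}(X)$ the greatest right endpoint of its members. Then $X\prec Y$ iff $\mathrm{hi}(X)<\mathrm{lo}(Y)$.

A labelling instance now resembles a scheduling problem, in which it is best to finish every task as early as possible. Define sets $W_1,\dots,W_{m+1}$ of vertices by
$$v\in W_j\quad\text{iff}\quad\text{for each }X\in L(v)\text{ with }\mathrm{hi}(X)<j,\text{ some predecessor of }v\text{ is in }W_{\mathrm{lo}(X)}.$$
The recursion is well founded because $\mathrm{lo}(X)\le\mathrm{hi}(X)<j$. Intuitively, $W_j$ consists of the vertices that cannot finish before time $j$.

**Lemma 3.** *For an interval order, the set $M=V\setminus W_{m+1}$ is closed under predecessors, and the instance induced on $M$ has a solution $g$ with the following property. If $\lambda$ is a solution on a predecessor-closed set $D$, then $D\subseteq M$ and $\mathrm{hi}(g(v))\le\mathrm{hi}(\lambda(v))$ for all $v\in D$. In particular, the whole instance is solvable iff $W_{m+1}=\emptyset$.*

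*Proof.* We have $V=W_1\supseteq W_2\supseteq\dots\supseteq W_{m+1}$. For $v\in M$, let $j(v)$ be the least $j$ with $v\notin W_j$, and let $g(v)\in L(v)$ witness this. Thus $\mathrm{hi}(g(v))<j(v)$, and no predecessor $u$ of $v$ is in $W_{\mathrm{lo}(g(v))}$. Each such $u$ therefore belongs to $M$ and satisfies $\mathrm{hi}(g(u))<j(u)\le\mathrm{lo}(g(v))$. So $g$ is a solution on $M$.

We show by induction on $j$ that $v\in D\cap W_j$ implies $\mathrm{hi}(\lambda(v))\ge j$. Otherwise $v$ has a predecessor $u\in D\cap W_{\mathrm{lo}(\lambda(v))}$. By induction $\mathrm{hi}(\lambda(u))\ge\mathrm{lo}(\lambda(v))$, which contradicts $\lambda(u)\prec\lambda(v)$. Taking $j=m+1$ gives $D\subseteq M$, and taking $j=j(v)-1$ gives the inequality. ∎

To use Lemma 1(c), we must express this procedure without negation.

**Lemma 4.** *Let $\prec$ be an interval order and $\mathcal T$ tame. For each PE formula $\psi(\vec x,y)$ and finite set $K$ of concept names, there is a PE formula $\Phi_{\psi,K}(\vec x)$ such that the following are equivalent, for all $\mathcal A$ and all tuples $\vec d$ of elements of $J=J_{\mathcal A}$:*

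1. *$J\models\Phi_{\psi,K}(\vec d)$.*
2. *For every placement $\gamma$ there is an element $e$ with $J\models\psi(\vec d,e)$ and $C(e)\in J_\gamma$ for all $C\in K$.*

*Proof.* For a category $B$ and a concept name $A$, let $[A]_B(y)$ be *true* if $A\in\mathrm{cl}(B)$, and $A(y)$ otherwise. It says that $y$ belongs to $A$ once it is placed in $B$.

Let $\mathrm{out}_B(\vec x,y)$ be *true* if $B$ is unsatisfiable. Otherwise, let it be the disjunction of all atoms $A'(y)$ with $A'$ declared disjoint from a member of $\mathrm{cl}(B)$, and of the formula
$$\psi(\vec x,y)\wedge\bigwedge_{C\in K}[C]_B(y).$$
It says that $B$ is unavailable at $y$, or that choosing it would make $y$ a witness for item 2.

Fix $\vec d$, and restrict the families (1) to the categories $B$ for which $\mathrm{out}_B$ fails. On the active elements, the sets $W_j$ of this instance are defined by
$$w_j(\vec x,y)=\bigwedge_{B\in\mathbf A}\Bigl(\mathrm{out}_B(\vec x,y)\ \vee\bigvee_{\mathrm{hi}(A)\ge j}[A]_B(y)\ \vee\bigvee_{\mathrm{hi}(A)<j}\bigl([A]_B(y)\wedge\exists z\,(s(z,y)\wedge w_{\mathrm{lo}(A)}(\vec x,z))\bigr)\Bigr),$$
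where $A$ ranges over categories. To see this, let $X$ be the set that $B$ contributes to (1). The second disjunct says that $\mathrm{hi}(X)\ge j$. If it fails, the third says that some predecessor lies in $W_{\mathrm{lo}(A)}$ for some $A\in X$. Since the sets $W_i$ decrease, this means that some predecessor lies in $W_{\mathrm{lo}(X)}$.

Finally, put
$$\Phi_{\psi,K}(\vec x)=\exists y\Bigl(\psi(\vec x,y)\wedge\bigwedge_{C\in K}C(y)\Bigr)\ \vee\ \exists y\,z\,\bigl((s(y,z)\vee s(z,y))\wedge w_{m+1}(\vec x,y)\bigr).$$
If the first disjunct holds, every placement has a witness. If it fails, no inactive element can be a witness. A placement without a witness then exists iff the restricted instance is solvable. By Lemma 3, this happens iff the second disjunct fails. ∎

**Theorem 1.** *For an order constraint $c=\mathit{ord}(s,\mathbf A,\prec)$, the following are equivalent.*

1. *$\prec$ is an interval order.*
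2. *For every tame TBox, consistency and all focused CQs are FO-rewritable.*
3. *For every DL-Lite$_\mathcal R$ TBox, consistency is FO-rewritable.*
4. *For every DL-Lite$_\mathcal R$ TBox, all instance queries are FO-rewritable.*

*If these conditions fail, consistency is LogSpace-hard under FO reductions for $\mathcal T_{\mathrm{list}}$.*

*Proof.* Assume 1. By Corollary 1, an ABox is inconsistent iff $J$ has a clash or satisfies $\Phi_{\mathit{false},\emptyset}$. This is a PE condition on $J$, so Lemma 1(c) rewrites it.

A focused CQ is a conjunction of sensitive atoms $C(x_i)$ on answer variables and of one remaining formula. That formula either uses only stable names, or has the form
$$\exists y\Bigl(\psi(\vec x,y)\wedge\bigwedge_{C\in K}C(y)\Bigr),$$
where $\psi$ is a CQ over stable names. Stable names have the same extension in $J$ and in each $J_\gamma$. By Corollary 1, we must express that each conjunct holds in every $J_\gamma$. A conjunct over stable names is left unchanged, the displayed formula is replaced by $\Phi_{\psi,K}$, and $C(x_i)$ is replaced by $\Phi_{y=x_i,\{C\}}$. Lemma 1(c) now yields 2.

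Clearly 2 implies 3 and 4. Suppose that 1 fails, so that $\prec$ contains $Q$. Take an undirected graph with distinct vertices $a$ and $b$. Give $a$ the list $\{A_1\}$ and every other vertex the list $\{A_1,A_2\}$. For each pair $u,v$ of equal or adjacent vertices, add an individual $e_{uv}$ with list $\{B_1,B_2\}$ and the facts $s(u,e_{uv})$ and $s(v,e_{uv})$.

A choice from these lists goes upwards along all edges iff its index, 1 or 2, is constant on each connected component. The ABox is thus consistent, and $A_1(b)$ is entailed iff $b$ is reachable from $a$. If we give $b$ the list $\{A_2\}$, the ABox is inconsistent iff $b$ is reachable from $a$. These are FO reductions, and undirected reachability is LogSpace-hard and not FO-definable. So 3 and 4 fail. ∎

The rewritings can be computed. The only semantic input to the construction is the set of satisfiable categories. By the deletion argument in Lemma 2, this set does not change when the CRIs are removed. It can then be found by satisfiability tests in two-variable logic.

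**Example 2.** For the event ontology, a simplified rewriting of $\mathrm{City}(x)$ is
$$\mathrm{City}(x)\vee\exists u\,v\,(\mathrm{locatedIn}(u,x)\wedge\mathrm{locatedIn}(x,v)).$$
An element of unknown category with only outgoing edges may be a venue, and one with only incoming edges may be a country. △

Neither the bound of one variable nor condition T2 can be removed from Theorem 1.

**Proposition 1.** *(a) For a chain of five categories, there are a DL-Lite$_\mathcal R$ TBox and a coNP-hard anchored CQ with two variables. (b) For a chain of four categories, there is a TBox with an acyclic recursion graph for which consistency is NP-hard.*

*Proof.* Write the chain as $A_1\prec A_2\prec\cdots$.

(a) Take the axioms $A_i\sqsubseteq C$ for $i\in\{1,3,5\}$, and the query $\exists y\,z\,(C(y)\wedge e(y,z)\wedge C(z))$. Given a 3CNF, represent each clause by a directed $s$-path through its three literal occurrences, and join complementary occurrences by $e$.

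There are only two even levels, so in every model each clause has an occurrence in $C$. If the query has no match, these occurrences yield a satisfying assignment. Conversely, the level sequences $(1,2,4)$, $(2,3,4)$ and $(2,4,5)$ put exactly one prescribed occurrence into $C$. A satisfying assignment therefore yields a model without a match.

(b) For $i\in\{1,2,3\}$, take
$$A_i\sqsubseteq\exists r_i^-,\qquad r_i\cdot e\sqsubseteq t_i,\qquad\exists t_i^-\sqsubseteq N_i,\qquad\mathbf{disj}(N_i,A_i).$$
These axioms forbid exactly the $e$-edges with both ends in $A_i$. Represent a graph by $e$, and give each vertex a fresh $s$-successor, which forces the vertex into $A_1$, $A_2$ or $A_3$. The ABox is consistent iff the graph is 3-colourable. ∎

## 5. Queries with Many Category Tests

We now limit which sensitive concepts a query may test, and leave the number of tests unrestricted.

**Definition 5.** Let $\Gamma$ be a set of sensitive concept names. A *$\Gamma$-query* is an anchored CQ whose sensitive names all belong to $\Gamma$. A *$\Gamma$-fact* is a fact $C(d)$ with $C\in\Gamma$. We call $\mathcal O$ *$\Gamma$-convex* if, whenever $\mathcal O$ and a consistent ABox entail a finite disjunction of $\Gamma$-facts about individuals of that ABox, they entail one of the disjuncts.

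### 5.1 A Dichotomy

**Theorem 2.** *Let $\prec$ be an interval order and $\mathcal T$ tame. If $\mathcal O$ is $\Gamma$-convex, then every $\Gamma$-query is FO-rewritable. Otherwise some $\Gamma$-query is coNP-hard.*

*Proof. Rewritability:* Let $\mathcal A$ be consistent. Call a $\Gamma$-fact about an element of $J$ *forced* if it belongs to every $J_\gamma$. We claim that some $J_\gamma$ contains no unforced $\Gamma$-fact.

Suppose not, and regard the elements of $J$ as constants. By Lemma 2(i), every model of $\mathcal O\cup J$ satisfies an unforced fact. By compactness, there are a finite $\mathcal A'\subseteq J$ and unforced facts $\alpha_1,\dots,\alpha_n$ such that $\mathcal O\cup\mathcal A'$ entails $\alpha_1\vee\dots\vee\alpha_n$. We may enlarge $\mathcal A'$ within $J$ so that it mentions all elements of these facts. By Lemma 2(ii), $\mathcal A'$ is consistent and each $\alpha_i$ fails in some model of $\mathcal O\cup\mathcal A'$. This contradicts convexity.

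By the claim and Corollary 1, the certain answers to a $\Gamma$-query are its answers over $J$ extended by the forced facts. Lemma 4 defines the forced facts $C(x)$ by the PE formula $\Phi_{y=x,\{C\}}$. Substitute these formulas for the $\Gamma$-atoms of the query, and apply Lemma 1(c).

*Hardness:* We adapt the argument of Lutz and Wolter (2017), which goes back to Schaerf (1993). Choose a consistent ABox $\mathcal A_0$ and a minimal entailed disjunction $C_1(a_1)\vee\dots\vee C_n(a_n)$ of $\Gamma$-facts with $n\ge2$. By minimality, for each $i$ there is a model $\mathcal I_i$ in which only the $i$-th disjunct holds. With fresh role names $e_{i,l}$, let
$$q=\exists z\,\vec y\ \bigwedge_{i\le n}\ \bigwedge_{l\le3}\bigl(e_{i,l}(z,y_{i,l})\wedge C_i(y_{i,l})\bigr).$$

Given a 3CNF, take a disjoint copy of $\mathcal A_0$ for each propositional variable $v$, and write $a_i^v$ for the copy of $a_i$. Add facts $C_i(b_i)$ for fresh individuals $b_i$. Let the index 1 stand for *true* and all other indices for *false*. Consider each clause, with variables $v_1,v_2,v_3$, and each triple $(i_1,i_2,i_3)$ in which every $i_l$ falsifies the $l$-th literal. For it, add a fresh individual $z$ with the facts
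$$e_{i_l,l}(z,a^{v_l}_{i_l})\quad\text{and}\quad e_{i,l}(z,b_i)\qquad(l\le3,\ i\ne i_l).$$

In any model we can choose, for each $v$, an index $i$ such that $C_i(a_i^v)$ holds. If the formula is unsatisfiable, these indices falsify a clause, and $q$ has a match.

Conversely, let the formula have a satisfying assignment. Take the disjoint union of a copy of $\mathcal I_1$ for each true variable, a copy of $\mathcal I_2$ for each false variable, and a model of each $C_i(b_i)$. Interpret the fresh roles exactly as asserted. This is a model of $\mathcal O$ and the ABox, and a match of $q$ in it would exhibit a falsified clause. ∎

### 5.2 Linear Dimensions

For chains there is an explicit criterion. Let $A_1\prec\dots\prec A_k$ with $k\ge2$. The *range* of $C\in\Gamma$ is
$$F_C=\{i\mid C\in\mathrm{cl}(A_i)\}.$$
We call $\Gamma$ *nested* if every range consists of consecutive numbers, and any two ranges are either comparable by inclusion or form the pair $[1,k-1]$, $[2,k]$.

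**Theorem 3.** *Let $\prec$ be a chain with $k\ge 2$ elements.*

1. *Let $\mathcal T$ be tame, with $\mathrm{cl}(A_i)\cap\mathbf A=\{A_i\}$ for all $i$. If $\Gamma$ is nested, then every $\Gamma$-query is FO-rewritable.*
2. *Let $\mathcal T$ consist of $\mathcal T_{\mathrm{list}}$ and inclusions $A_i\sqsubseteq C$, where $C$ does not occur in $\mathcal T_{\mathrm{list}}$. If $\Gamma$ is not nested, then some $\Gamma$-query is coNP-hard.*

*Proof.* We identify $A_i$ with $i$. By Theorem 2, it suffices to decide convexity.

(1) Suppose first that the ranges form a chain under inclusion. Extend it to a maximal chain of intervals of $[1,k]$. This gives a linear order $\lhd$ on $[1,k]$ whose final segments are intervals and include all ranges. If both $[1,k-1]$ and $[2,k]$ are ranges, every other range is $[1,k]$ or lies within $[2,k-1]$. We then let $\lhd$ begin with $1,k$ and continue as before, so that only $[1,k-1]$ fails to be a final segment.

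Let $\min$ refer to $\lhd$. We claim that
$$i<j\ \text{ and }\ i'<j'\quad\text{imply}\quad\min(i,i')<\min(j,j').$$
This is clear if both minima come from the same pair. Otherwise, by symmetry, $i\lhd i'$ and $j'\lhd j$. If the claim fails, then $i'<j'\le i<j$. The least final segment that contains $i'$ and $j$ is an interval, so it contains $i$ and $j'$. But it starts at $i'$ or at $j$, so it omits $i$ or $j'$. This proves the claim.

A map $\gamma$ is a placement iff it satisfies some conditions on single values $\gamma(d)$, together with $\gamma(d)<\gamma(e)$ for all $s$-edges $(d,e)$. Hence the pointwise minimum $\delta$ of two placements $\gamma,\gamma'$ is a placement.

Moreover, a $\Gamma$-fact $C(d)$ missing from $J_\gamma$ is missing from $J_\delta$. This is immediate if $d$ is inactive or $F_C$ is a final segment. In the remaining case, $F_C=[1,k-1]$ and $\gamma(d)=k$. Then $d$ has no successor, so it has a predecessor. Thus $\gamma'(d)\ne1$ and $\delta(d)=k$.

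Now take finitely many $\Gamma$-facts, none entailed by a given consistent ABox. By Lemma 2(i), each is missing from some $J_\gamma$. The minimum of these placements omits all of them, and Lemma 2(ii) gives a model in which all fail. So $\mathcal O$ is $\Gamma$-convex.

(2) In each case we give an ABox that entails a disjunction but neither disjunct.

Suppose that $i<j<l$ with $i,l\in F_C$ and $j\notin F_C$. Take $s(a,b)$, with list $\{i,j\}$ for $a$ and list $\{j,l\}$ for $b$. This entails $C(a)\vee C(b)$, and the choices $(j,l)$ and $(i,j)$ refute the two disjuncts.

Otherwise all ranges are intervals, and there are incomparable ranges $F_C,F_D$ other than the permitted pair. Suppose that $i\in F_C\setminus F_D$ and $j\in F_D\setminus F_C$ can be chosen with $\{i,j\}\ne\{1,k\}$. Give $a$ the list $\{i,j\}$. Add a fresh predecessor if $1\notin\{i,j\}$, and a fresh successor otherwise. Both choices for $a$ remain possible, so $C(a)\vee D(a)$ is as required.

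If there is no such choice, then, up to symmetry, $F_C\setminus F_D=\{1\}$ and $F_D\setminus F_C=\{k\}$. The two intervals are not the permitted pair, so $F_C=\{1\}$, $F_D=\{k\}$ and $k\ge3$. Take $s(a,b)$, with list $\{1,2\}$ for $a$ and list $\{2,k\}$ for $b$. This entails $C(a)\vee D(b)$, and the choices $(2,k)$ and $(1,2)$ refute the two disjuncts. ∎

**Example 3.** In the event ontology, $\{\mathrm{City},\mathrm{Location}\}$ has the ranges $\{2\}$ and $[1,3]$. Hence every anchored CQ that avoids Venue and Country is FO-rewritable. In contrast, $\mathrm{locatedIn}(a,b)$ entails $\mathrm{Venue}(a)\vee\mathrm{City}(a)$ and neither disjunct. By Theorem 2, some $\{\mathrm{Venue},\mathrm{City}\}$-query is coNP-hard. △

## 6. Dimensions with Parallel Hierarchies

Dimensions often contain $Q$. For instance, stores may be grouped into cities and countries, and independently into sales districts and sales regions. We now determine the cost of such parallel hierarchies. The next theorem covers all series-parallel orders.

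**Theorem 4.** *Let $\prec$ be obtained from interval orders by series and parallel composition. For DL-Lite$_\mathcal R$ TBoxes, the following hold.*

1. *If $\prec$ does not contain $Q$, then consistency is FO-rewritable for every TBox.*
2. *If $\prec$ contains $Q$ but not $Q\oplus Q$, then consistency is in LogSpace for every TBox, and LogSpace-hard for $\mathcal T_{\mathrm{list}}$.*
3. *If $\prec$ contains $Q\oplus Q$, then consistency is in NP for every TBox, and NP-hard for $\mathcal T_{\mathrm{list}}$.*

*Items 1 and 3 hold for arbitrary orders.*

*Proof.* Item 1 and the lower bound in item 2 follow from Theorem 1.

*Reduction to a finite instance:* By Lemma 1(d), $J$ consists of the facts about individuals that the positive axioms entail, together with a tree attached to each individual $a$. This tree is determined by $\mathrm{tp}(a)$. A fixed finite table therefore tells whether the tree has a clash, and which choices at $a$ extend to a placement on the tree. For inactive $a$, it tells whether the tree has a placement at all.

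The types and the entailed facts are FO-definable. By Corollary 1, consistency thus reduces in logarithmic space to a finite labelling instance on the active individuals. In particular, it is in NP.

*LogSpace upper bound:* We show, by induction on the construction of an order $P$ without $Q\oplus Q$, that solvability of finite labelling instances over $P$ is in LogSpace. For interval orders this follows from Lemma 3, which also computes $M$ and $g$ in logarithmic space.

Let $P=P_1+P_2$. If $X\prec Y$, then $X\cup Y$ lies within one part. So each weakly connected component with an edge must be labelled entirely within $P_1$ or entirely within $P_2$. An isolated vertex only needs a nonempty family. Components can be computed in logarithmic space (Reingold, 2008), and we try both parts on each.

Let $P=P_1\oplus P_2$. One of the parts does not contain $Q$, and is thus an interval order. After reversing the order and all edges if necessary, we may assume that it is $P_1$. Apply Lemma 3 to the families $\{X\in L(v)\mid X\subseteq P_1\}$ to obtain $M$ and $g$. For $v\notin M$, call $X\in L(v)$ *usable* if it meets $P_2$ and one of the following holds:

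* $X\subseteq P_2$;
* $X$ meets $P_1$, and every predecessor $u$ of $v$ satisfies $u\in M$ and $g(u)\prec X\cap P_1$.

Let $L'(v)=\{X\cap P_2\mid X\in L(v)\text{ is usable}\}$. We claim that the original instance is solvable iff the instance on $V\setminus M$ with families $L'$ is solvable over $P_2$.

Given a solution of the latter, label $M$ by $g$, and label every other vertex by a corresponding usable set. No edge enters $M$ from outside. Edges that leave $M$ are satisfied by usability. If an edge $(u,v)$ has both ends outside $M$, the label of $v$ lies within $P_2$. It is then above the $P_1$-part of the label of $u$ automatically, and above the $P_2$-part by assumption.

Conversely, let $\lambda$ be a solution. The set $D=\{v\mid\lambda(v)\subseteq P_1\}$ is predecessor-closed, so $D\subseteq M$ by Lemma 3. Hence $\lambda(v)$ meets $P_2$ for every $v\notin M$. If $\lambda(v)$ also meets $P_1$, then every predecessor $u$ of $v$ lies in $D$, and
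$$\mathrm{hi}(g(u))\le\mathrm{hi}(\lambda(u))<\mathrm{lo}(\lambda(v)\cap P_1).$$
So $\lambda(v)$ is usable, and the sets $\lambda(v)\cap P_2$ solve the reduced instance. This proves the claim. Since $P$ is fixed, the induction composes a constant number of logarithmic-space procedures.

*NP lower bound:* Let the lower copy of $Q$ consist of $A_i\prec B_i$, and the upper copy of $A_i'\prec B_i'$, for $i\in\{1,2\}$. Given a 3CNF, make each of its variables an individual with list $\{B_1',B_2'\}$, where $B_1'$ means *true*. Put $j(\ell)=1$ for a positive literal $\ell$, and $j(\ell)=2$ for a negative one.

For each clause $\ell_1\vee\ell_2\vee\ell_3$, add fresh individuals $x,x'$ with list $\{A_1,A_2\}$, and three more as follows.

| Individual | List | Predecessors | Successor |
|---|---|---|---|
| $u_1$ | $B_1,\ A'_{j(\ell_1)}$ | $x$ | the variable of $\ell_1$ |
| $u_2$ | $B_2,\ A'_{j(\ell_2)}$ | $x'$ | the variable of $\ell_2$ |
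| $u_3$ | $B_1,\ B_2,\ A'_{j(\ell_3)}$ | $x,\ x'$ | the variable of $\ell_3$ |

The individual $u_i$ can take its primed category iff $\ell_i$ is true. An unprimed category is possible for $u_1$ iff $x$ takes $A_1$, for $u_2$ iff $x'$ takes $A_2$, and for $u_3$ iff $x$ and $x'$ take the same category. Any two of these three conditions can be met together, but not all three. The individuals of the clause can therefore be labelled iff one of its literals is true. So the ABox is consistent iff the formula is satisfiable. ∎

**Corollary 2.** *Let $\mathcal P$ be a class of orders closed under series composition. Either consistency is FO-rewritable for all orders in $\mathcal P$ and all tame TBoxes, or it is NP-complete for some order in $\mathcal P$ and some DL-Lite$_\mathcal R$ TBox.*

*Proof.* If $\mathcal P$ contains only interval orders, apply Theorem 1. Otherwise some $P\in\mathcal P$ contains $Q$, and then $P\oplus P$ contains $Q\oplus Q$. ∎

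Series composition also allows us to treat several separate dimensions. Let $\mathit{ord}(s_i,\mathbf A_i,\prec_i)$ be constraints with pairwise disjoint sets of categories. Suppose the TBox entails that no end of an $s_i$-edge belongs to a category in $\mathbf A_j$, for $j\ne i$. Add $s_i\sqsubseteq s$ for a fresh role $s$, and replace the constraints by one constraint on $s$ over the series composition of their orders.

Every model of the new ontology satisfies the old constraints. Every old model becomes a new one when $s$ is interpreted as the union of the $s_i$. Interval orders are closed under series composition, so the rewritings of Theorems 1 and 2 apply whenever each $\prec_i$ is an interval order and the resulting TBox is tame.

## 7. Related Work

Order constraints and their combination with CRIs are due to Andreşel et al. (2018), who build on the dimension model of Hurtado and Mendelzon (2002). Their rewritability theorem covers all CQs, for recursion-safe TBoxes and admissible data. Our results need no admissibility, and restrict how queries and CRIs use categories instead. The bounded unfolding in Lemma 1 is their idea. Composing rewritings along a dependency graph is standard for existential rules (Baget et al., 2011). Bertossi and Milani (2018) also reason along dimensions with existential rules, taking category membership as given.

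The link between disjunctive ontologies and constraint satisfaction was developed by Bienvenu et al. (2014) and by Lutz and Wolter (2017). With singleton labels, our labelling problem is the *list homomorphism problem* for the digraph $(\mathbf A,\prec)$. For arbitrary digraphs, Hell and Rafiey (2011) separate the polynomial cases of this problem from the NP-complete ones, and Egri et al. (2014) separate the LogSpace cases from the NLogSpace-hard ones. The FO-definable cases have also been characterized; see Lemaître (2012) and the last section of Egri et al.

For a strict order, the FO criterion comes down to the absence of $Q$. The special case of Theorem 1 that concerns consistency of $s$-facts with lists should therefore be regarded as known. What Theorem 1 adds is that the same boundary holds with overlapping categories, existential axioms, tame CRIs and focused CQs. Likewise, the cited criteria apply to the singleton-label case of Theorem 4. That theorem identifies the forbidden suborder, shows that no complexity between LogSpace and NP occurs as the worst case for its orders, and holds for all DL-Lite$_\mathcal R$ TBoxes.

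Lutz and Wolter (2017) prove a dichotomy between Datalog-rewritability (with inequalities) and coNP-hardness for $\mathcal{ALCFI}$ TBoxes of depth one, governed by convexity. They quantify over all CQs. For order constraints this nearly always gives hardness, since a single $s$-edge entails a disjunction of categories. Theorem 2 is relative to the tested concepts, and its tractable side is FO. The closure under minima used in Theorem 3 is a classical tool in constraint satisfaction (Jeavons and Cooper, 1995). Gerasimova et al. (2022) classify individual path-shaped CQs under a covering axiom with disjoint classes, and find NLogSpace-complete and P-complete cases as well. Our dichotomy concerns families of queries and makes no such claim about individual ones.

## 8. Discussion and Conclusions

An order constraint can supply missing categories as well as validate known ones. For tame TBoxes and focused queries, this use always preserves FO-rewritability precisely when the dimension is an interval order. A designer can check the condition on the schema alone, by looking for two comparable pairs of categories with no comparability between the pairs.

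Several questions remain open. We have not classified the orders that avoid $Q\oplus Q$ but fall outside Theorem 4, nor sets of constraints whose dimensions share members. Our queries exclude sensitive roles, which would let a match enter the elements created by a choice of category. It would also be useful to combine our rewritings with the relaxing and restraining rules of Andreşel et al. Example 3 shows that a step which introduces a second category into a query can leave the fragment for which rewritability is guaranteed.

## Appendix

### The chase for tame TBoxes

The *Skolem chase* with positive DL-Lite$_\mathcal R$ axioms closes a set of facts under these axioms. It creates one fresh $r$-successor for each axiom $A\sqsubseteq\exists r$ and each element of $A$.

We use the following result of Calvanese et al. (2007). For every such set of axioms and every CQ $q$, one can compute a union of CQs, possibly with equalities, whose answers over any ABox are the tuples of its individuals that answer $q$ in the chase. The result extends to PE formulas by disjunctive normal form. It extends to infinite sets of facts because a match in the chase depends on finitely many of them.

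*Proof of Lemma 1.* Process the strongly connected components of the recursion graph so that each comes after those on which it depends. For a component $S$, let $\mathcal T_S$ consist of the positive axioms whose right-hand side has its name in $S$. Starting from $\mathcal A$, perform two steps for each $S$.

1. Apply the Skolem chase with the axioms of $\mathcal T_S$ that are not CRIs.
2. If $\mathcal T_S$ contains a CRI, apply its role inclusions and CRIs for $2k+1$ parallel rounds.

Let $J$ be the result. Every step applies axioms of $\mathcal T$ with fresh witnesses, which gives (a). The steps for $S$ add only facts with names in $S$. So once the axioms of $\mathcal T_S$ are satisfied, later components do not affect them. This gives (d).

For (c), pull the formula back through the finitely many steps, starting with the last. For step 1, use the cited result. For one round of step 2, replace each atom by the disjunction of itself and the existentially quantified bodies of the rules that derive it.

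For (b), it remains to consider a component for which $\mathcal T_S$ contains a CRI. By T1, $S=\{t\}$. After the first round of step 2, all axioms of $\mathcal T_S$ without $t$ on the left are satisfied. The others are inclusions between $t$ and $t^-$, and CRIs $t\cdot p\sqsubseteq t$ with $p\sqsubseteq^*s$.

The facts for these roles $p$ are already final. Each of them yields an $s$-fact of $J$, through step 1 for the components along the chain $p\sqsubseteq^*s$. Under the assumption of (b), every walk along these roles thus has at most $k-1$ edges.

Every $t$-fact in the closure under the remaining axioms arises from a fact present after the first round, as follows. Its second argument moves along one such walk. If $t$ is declared symmetric, the fact may then be reversed, moved along a second walk, and reversed again. This takes at most $2(k-1)+2=2k$ rounds. Step 2 therefore reaches the closure, and $J$ satisfies $\mathcal T_S$. ∎
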